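# The Number of Clusters in High-Dimensional Bayesian Latent Class Models Fitted to Smooth Latent Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian latent class models tend to report too many clusters in high dimensions. Existing theory for this curse of dimensionality fixes the sample size $N$ and exhibits limits with one cluster or $N$ clusters. We determine the posterior number of clusters $K$ when $N$ and the number $p$ of binary responses grow together and the data are driven by an $r$-dimensional continuous latent gradient. The gradient has a continuous density on a cube. The response curves are analytic, nondegenerate, and separated from 0, from 1 and, on average, from the prior mean. The dimension $p$ is at least a power of $N$, and the partition prior belongs to a class that includes Dirichlet and Pitman–Yor processes.

There is a phase transition at $p_*=(N/\log N)^{2/(r+2)}$. Below it, $K$ has exact order $\{p\log(ep_*/p)\}^{r/2}$. Above it, $K$ has exact order $(N/\log N)^{r/(r+2)}$, however large $p$ is. When $p/p_*\to\infty$, we obtain the leading constant and the limiting distribution of cluster locations. They are determined by the latent density, the Fisher metric and Zador's quantization constant, and do not depend on the prior. The same laws hold for Gaussian mixtures with known variance.

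## 1 Introduction

Ecological surveys, genetic studies and questionnaires often record hundreds of binary responses per sample. Latent class models summarize such data by groups within which the responses are independent, and nonparametric priors let the data choose the number of groups. That number is then interpreted, for example as the number of regions of common profile in ecology (Foster et al., 2013). In high dimensions it is often implausibly large.

Chandra et al. (2023) studied this problem for Gaussian mixtures. With $N$ fixed and $p\to\infty$, they gave conditions under which the posterior selects a single cluster or $N$ singletons. Zhou, Gu and Dunson (2025, Proposition 1) proved that a Bernoulli mixture fitted to fair coin flips selects $N$ singletons in the same limit. They proposed a layer of binary latent attributes as a remedy, and suggested dimension-dependent partition priors as an alternative. These results leave open how many clusters are selected when $N$ is also large, and how that number changes with $p$.

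Results for growing $N$ mostly concern fixed dimension. Dirichlet process mixtures can be inconsistent for the number of components (Miller and Harrison, 2014), and their number of clusters can grow logarithmically under a finite truth (Ascolani, 2026). A hyperprior restores consistency in some models (Ascolani et al., 2023). Under misspecification, Cai et al. (2021) proved that the posterior number of components of a finite mixture diverges, without giving a rate. Rajkowski (2019) related the posterior mode of a Gaussian Dirichlet process mixture to a penalized quantization problem. High-dimensional recovery theory, such as Lyu and Gu (2025), assumes that the classes are real.

We study the case in which the responses vary along a few continuous gradients. This is the structure used in joint species distribution models (Ovaskainen and Abrego, 2020), and it is a recognized source of spurious latent classes (Lubke and Neale, 2006). Let $r$ be the number of gradients and put $p_*=(N/\log N)^{2/(r+2)}$. Suppose that $p\ge N^\nu$ for some $\nu>0$, that the partition prior is of a standard type (Assumption 1), and that the gradient is bounded, smooth and nondegenerate (Assumption 2). We prove that, with posterior probability tending to one,

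$$
K\asymp
\begin{cases}
\{p\log(ep_*/p)\}^{r/2}, & p\le p_*,\\[2pt]
(N/\log N)^{r/(r+2)}, & p\ge p_*.
\end{cases}
$$

Over-clustering therefore worsens polynomially with the dimension and then saturates, at a dimension much smaller than $N$. When $p/p_*\to\infty$, we identify the leading constant and the locations of the clusters. For $p\ge N^{2/(r+2)}\log^2N$, this limit law also covers latent class regression with bounded covariates and a Poisson number of classes. To our knowledge, these are the first matching upper and lower bounds on the posterior number of clusters of a high-dimensional mixture fitted to continuous latent structure.

Three complementary results separate the role of the gradient from that of the dimension. Under a regular finite truth, $K=O(\log N)$ for all $p\ge N^\nu$. In the coin-flip example with a Dirichlet process prior, the transition to singletons occurs at $p=2N$. Under a gradient, no Dirichlet process concentration of the form $e^{-o(Np)}\le1$ keeps $K$ bounded.

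Section 2 formulates the model, Section 3 states the results, and Section 4 discusses their scope. The Supplementary Material contains all proofs, the Gaussian version, and the sources of the techniques we use.

**Notations.** We write $[N]=\{1,\dots,N\}$, $\|\cdot\|$ for the Euclidean norm, and $|B|$ for the size or volume of a set. For $t\in[0,1]^p$, $P_t$ is the law of $p$ independent Bernoulli variables with means $t_i$. We identify laws with their mass functions. Positive constants $c,C$ may change from line to line and depend only on the quantities fixed in the assumptions.

## 2 Model Formulation

The data are $Y=(y^{(1)},\dots,y^{(N)})$ with $y^{(n)}\in\{0,1\}^p$. The fitted model draws a partition $z$ of $[N]$ from a prior $\pi$. Each block $B\in z$ receives a parameter $a_B\in(0,1)^p$ whose entries are independent with density $g$. The samples in $B$ are then independent with law $P_{a_B}$.

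The density $g$ is fixed, bounded, continuous and positive on $(0,1)$, and has mean $\bar a$. The uniform density is an example. Let $M_n$ be the marginal law of $n$ samples that share one parameter. The posterior is

$$
\Pi(z\mid Y)\propto\pi(z)M_z(Y),\qquad M_z(Y)=\prod_{B\in z}M_{|B|}(Y_B).
$$

We write $K=K(z)$ for the number of blocks. All limits are taken as $N\to\infty$ with $p=p_N\ge N^\nu$, where $\nu>0$ is fixed. There is no upper bound on $p$.

**Assumption 1.** The prior $\pi$ is nonrandom, and for a constant $C_0$:

(i) $\pi(z)\ge e^{-C_0pK(z)}\prod_{B\in z}(|B|/N)^{|B|}$ for every $z$;

(ii) if $S$ is a union of blocks of $z$, and $z'$ is obtained by dividing $S$ anew into $k$ blocks, then $\pi(z')\ge e^{-C_0pk}N^{-C_0|S|}\pi(z)$.

This covers Dirichlet processes with concentration in $[e^{-Cp},C]$ and Pitman–Yor processes with fixed parameters. It also covers mixtures of finite mixtures with a shifted Poisson number of components and symmetric Dirichlet weights. See Section E.

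The data are generated by a different mechanism. Fix $r\ge1$ and a continuous density $f$ on $U=[0,1]^r$. Independently over $n$,

$$
u^{(n)}\sim f,\qquad y^{(n)}\mid u^{(n)}\sim P_{\theta(u^{(n)})}, \tag{1}
$$

where $\theta=(\theta_1,\dots,\theta_p)$ may change with $N$. We write $P_*=\int P_{\theta(u)}f(u)\,du$ for the law of one sample.

**Assumption 2.** For a constant $b>0$:

(i) each $\theta_i$ maps $U$ into $[b,1-b]$ and extends holomorphically to the complex $b$-neighborhood of $U$, with modulus at most $1/b$;

(ii) $\|\theta(u)-\theta(v)\|^2\ge bp\|u-v\|^2$ for all $u,v\in U$;

(iii) $\sum_i\{\theta_i(u)-\bar a\}^2\ge bp$ for all $u\in U$.

For example, take a logit or probit factor model with linear predictors $\beta_i^\top(1,u)$ and let $\bar a=1/2$. Assumption 2 holds if the $\beta_i$ are bounded and $p^{-1}\sum_i\beta_i\beta_i^\top\succeq cI$. The density $f$ may vanish on parts of $U$, so the population may consist of separated groups with variation inside each group. Condition (iii) excludes samples that already look like draws from the prior predictive law, as the coin flips do.

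**Definition 1.** A statement about $z$ holds *a posteriori* if its posterior probability tends to one in probability under the data generating law. Any latent coordinates in the statement are held at their true values.

## 3 Limiting Behavior of the Number of Clusters

### 3.1 Exact Order and Saturation

Define

$$
p_*=\Big(\frac N{\log N}\Big)^{\frac2{r+2}},\qquad K_*=\Big(\frac N{\log N}\Big)^{\frac r{r+2}},\qquad
K_0=\begin{cases}\{p\log(ep_*/p)\}^{r/2},&p\le p_*,\\ K_*,&p\ge p_*.\end{cases}
$$

**Theorem 1.** *Under Assumptions 1 and 2, there are constants $0<c<C$ such that $cK_0\le K\le CK_0$ a posteriori.*

The count includes clusters of every size. If $p=N^\nu$ with $\nu<2/(r+2)$, then $K\asymp(p\log N)^{r/2}$. If $p\ge p_*$, then $2\log K/\log(N/K)\to r$ in posterior probability. In that regime the growth of $K$ measures the dimension of the gradient, whatever the number of separated groups may be.

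### 3.2 The Limit Law

Let

$$
G_N(u)=\frac1p\sum_{i=1}^p\frac{\nabla\theta_i(u)\nabla\theta_i(u)^\top}{\theta_i(u)\{1-\theta_i(u)\}}
$$

be the Fisher information per response. Zador's constant is

$$
Q_r=\lim_{k\to\infty}k^{2/r}\inf_{|\mathcal C|\le k}\int_U\min_{v\in\mathcal C}\|u-v\|^2\,du .
$$

It is positive and finite, with $Q_1=1/12$ and $Q_2=5/(18\sqrt3)$ (Graf and Luschgy, 2000). Put

$$
\lambda_N(u)=\Big\{\frac{r+2}{r}\,Q_r\,f(u)\Big\}^{\frac r{r+2}}\{\det G_N(u)\}^{\frac1{r+2}}.
$$

The location of a cluster $B$ is $\bar u_B=|B|^{-1}\sum_{n\in B}u^{(n)}$.

**Theorem 2.** *Suppose Assumption 2 holds, together with one of the following conditions.*

*(a) Assumption 1 holds and $p/p_*\to\infty$.*

*(b) $p\ge N^{2/(r+2)}\log^2N$ and $\min_z\pi(z)\ge N^{-C_0N}$. Here $\pi$ may depend on covariates that are independent of $Y$ given the latent coordinates.*

*Then, for every continuous $\varphi$ on $U$ and every $\zeta>0$, a posteriori*

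$$
\Big|\frac1{K_*}\sum_{B\in z}\varphi(\bar u_B)-\int_U\varphi(u)\lambda_N(u)\,du\Big|\le\zeta .
$$

*In particular, $K/\{K_*\int_U\lambda_N\}\to1$ in posterior probability.*

For a single gradient this reads

$$
K\sim\Big(\frac N{4\log N}\Big)^{1/3}\int_0^1\{f(u)G_N(u)\}^{1/3}du .
$$

Neither $\pi$ nor $g$ appears in the limit. The scale $p_*$ in (a) is optimal, because Theorem 1 shows that the conclusion fails when $p/p_*$ stays below a small enough constant.

Condition (b) includes multinomial logistic latent class regression with a shifted Poisson number of classes, a fixed number of bounded covariates, and independent standard Gaussian coefficients. Indeed, with prior probability at least $N^{-CN}$ there are $N$ classes and all coefficients lie in $[-1,1]$. Every allocation then has probability at least $(c/N)^N$. Thus even covariates that reveal the gradient exactly do not change the law.

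### 3.3 Finite Truths and Singleton Clusters

Without a gradient, high dimension does not by itself produce polynomially many clusters.

**Proposition 1.** *Suppose Assumption 1(i) holds. Let the samples be independent draws from a mixture of a fixed number of laws $P_t$, each with $t\in[b,1-b]^p$ and $\sum_i(t_i-\bar a)^2\ge bp$. Then $K\le C\log N$ a posteriori.*

The example of Zhou, Gu and Dunson (2025) places the truth exactly at the prior mean, so Proposition 1 does not apply to it. The next result locates its transition.

**Proposition 2.** *Let all entries of $Y$ be independent fair coin flips, let $g$ be uniform, and let $\pi$ be a Dirichlet process prior with fixed concentration.*

*(i) If $\liminf p/N>2$, then $K=N$ a posteriori.*

*(ii) If $p/N$ converges to a limit in $(0,2)$, then a posteriori one cluster contains all but $O(N/\log N)$ samples.*

### 3.4 Dimension-Dependent Priors

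Assumption 1 already allows a penalty of $e^{-Cp}$ per cluster, so such a penalty has no effect on Theorems 1 and 2. Much heavier penalties still fail to keep $K$ bounded.

**Proposition 3.** *Suppose Assumption 2 holds, and let $\pi$ be nonrandom with*

$$
\pi(z)\ge e^{-\ell K(z)}\prod_{B\in z}(|B|/N)^{|B|}\quad\text{for all }z, \tag{2}
$$

*where $0\le\ell=\ell_N=o(Np)$. Then $K>k$ a posteriori for every fixed $k$.*

## 4 Discussion

Under our assumptions, and once $p$ is well above $p_*$, the clusters of a Bayesian latent class model are the cells of an asymptotically optimal quantization of the latent gradient. Their number reflects the sample size and the geometry of the gradient. This supports placing a low-dimensional latent layer between the responses and the clusters, as in Chandra et al. (2023) and Zhou, Gu and Dunson (2025), when the clusters are meant to be interpreted.

Several questions remain. First, for $p=O(p_*)$ we determine the order of $K$ but not its leading constant. Second, our assumptions exclude unbounded latent factors, response probabilities tending to zero, and subpolynomial $p$. Third, the limit law replaces $\log(N/K)$ by its leading term, so it is only a rough guide at moderate $N$. Finally, the results concern the exact posterior and say nothing about the mixing of samplers.

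---

# Supplementary Material

**Notations.** Put $\delta=p_*^{-1/2}$, $\tau=p/p_*$ and $T=K_*\log N$. Then

$$
K_*=\delta^{-r},\qquad T=N\delta^2,\qquad pT=N\tau,\qquad K_0\le K_*.
$$

When $\tau\le1$, put $L=\log(e/\tau)$, so that $K_0=(pL)^{r/2}$ and $L\le\log N$ for large $N$.

Let $m=\lfloor N^\epsilon\rfloor$ with $\epsilon=\min(\nu,1)/\{10(r+1)\}$. Then

$$
\log N=o(m),\qquad m\log(Np)=o(p),\qquad m^{r+1}=o(K_0).
$$

A block is *small* if it has at most $m$ elements. "With high probability" means with probability tending to one. An integral of mass functions denotes their sum over the sample space.

## A Intuition behind the Theorems

A cluster of size $n$ pays about $(p/2)\log n$ for its parameter. With $K$ clusters, each sample loses about $pK^{-2/r}$ in log likelihood because it is not at the center of its cluster. Both costs are proportional to $p$. Balancing $NK^{-2/r}$ against $K\log N$ gives $K_*$.

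This calculation ignores uncertainty in the allocations. One sample determines its latent position only to within $p^{-1/2}$, which exceeds the cell width $\delta$ when $p<p_*$. Neighboring components then overlap, and about $(pL)^{r/2}$ of them approximate $P_*$ with an error that is exponentially small in $L$. This produces the first regime of Theorem 1.

## B Preliminaries

By Cauchy's estimates, the derivatives of the $\theta_i$ of any fixed order are uniformly bounded near $U$. Write $\mathrm{KL}(s,t)$ for the Kullback–Leibler divergence $\int P_s\log(P_s/P_t)$. For $s,t\in[b,1-b]^p$, coordinatewise Taylor expansion gives

$$
c\|s-t\|^2\le \mathrm{KL}(s,t)\le C\|s-t\|^2,\qquad \int\frac{P_s^{\,j}}{P_t^{\,j-1}}\le e^{C\|s-t\|^2}\quad(j=2,3). \tag{3}
$$

Write $\theta^{(n)}=\theta(u^{(n)})$, and let $\bar\theta_B$ and $\bar y_B$ denote averages over a block $B$. Define

$$
\Lambda(B)=\log\frac{M_{|B|}(Y_B)}{\prod_{n\in B}P_{\theta^{(n)}}(y^{(n)})},\qquad
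D(B)=\frac1p\sum_{n\in B}\mathrm{KL}(\theta^{(n)},\bar\theta_B),\qquad
\Phi(B)=D(B)+\tfrac12\log|B| .
$$

For a family $z$ of disjoint blocks, $\Lambda(z)$, $D(z)$ and $\Phi(z)$ are the sums over its blocks. Thus $\Pi(z\mid Y)\propto\pi(z)e^{\Lambda(z)}$.

**Lemma 1.** *For every block $B$, all data and all $t\in[b,1-b]^p$,*

$$
e^{-Cp}\le\frac{|B|^{p/2}M_{|B|}(Y_B)}{\prod_{n\in B}P_t(y^{(n)})}\le e^{Cp+C|B|\,\|\bar y_B-t\|^2}. \tag{4}
$$

*Given the latent coordinates, for any family $z$ of disjoint blocks and any $x>0$, with probability at least $1-3e^{-x}$,*

$$
|\Lambda(z)+p\Phi(z)|\le C\big\{pK(z)+x+\sqrt{pD(z)x}\big\}. \tag{5}
$$

*Proof.* It suffices to prove (4) for one response. Let $n=|B|$, and let $l(a)$ be the log likelihood. On the interval $t\pm b/(2\sqrt n)$ we have $g\ge c$ and $|l''|\le Cn$. The average of $l$ over this symmetric interval is therefore at least $l(t)-C$, and Jensen's inequality gives the lower bound. For the upper bound, use the boundedness of $g$ and

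$$
l(a)\le l(\bar y)-2n(a-\bar y)^2,\qquad l(\bar y)-l(t)\le Cn(\bar y-t)^2 .
$$

Now take $t=\bar\theta_B$ in each block. The log likelihood ratio of these parameters against the true ones is $-pD(z)+V$, where

$$
V=\sum_{B\in z}\sum_{n\in B}\big\langle y^{(n)}-\theta^{(n)},\ \operatorname{logit}\bar\theta_B-\operatorname{logit}\theta^{(n)}\big\rangle .
$$

By (3) and Hoeffding's inequality, $|V|\le C\sqrt{pD(z)x}$ with probability at least $1-2e^{-x}$. The sum $\sum_B|B|\,\|\bar y_B-\bar\theta_B\|^2$ consists of $pK(z)$ independent squares of uniformly sub-Gaussian variables. It is at most $C\{pK(z)+x\}$ with probability at least $1-e^{-x}$. ∎

**Lemma 2.** *For all $n\ge2$ and $t_1,\dots,t_n\in[0,1]^p$,*

$$
\int\sqrt{M_n\cdot(P_{t_1}\otimes\cdots\otimes P_{t_n})}\le(1+n)^{-cp}.
$$

*The same bound holds for $n=1$ if $\sum_i(t_{1,i}-\bar a)^2\ge bp$.*

*Proof.* The left side, the Hellinger affinity, is a product over responses. For $n=1$, the $i$th factor is at most $\exp\{-(t_{1,i}-\bar a)^2/2\}$.

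Let $n\ge2$ and consider one response. Two samples have positive covariance under $M_n$, so their joint law is not a product. By compactness, its affinity with every product law is at most $1-c$. Affinity cannot decrease under marginalization, so each factor is at most $1-c$.

Next consider the event $|\bar y-\bar t|\le n^{-1/4}$. By Chebyshev's inequality, its complement has probability at most $Cn^{-1/2}$ under the product law. Since $g$ is bounded, the event itself has probability at most $Cn^{-1/4}$ under $M_n$. By Cauchy–Schwarz, each factor is at most $Cn^{-1/8}$. Finally, $\min(1-c,Cn^{-1/8})\le(1+n)^{-c'}$. ∎

**Lemma 3.** *Let the samples be independent with law $P_*$, and let a nonrandom $\pi$ satisfy (2) for some $\ell\ge0$. Let $P_0$ be a mixture of $k\le N$ laws $P_t$ with $t\in[b,1-b]^p$, and put*

$$
R=k(\ell+Cp\log N)+N\log\int P_*^2/P_0 .
$$

*Suppose an event $\mathcal E$, defined in terms of $Y$, has high probability. If $M_z(\mathcal E)\le e^{-2R}$ for all $z$ in a nonrandom set $\mathcal Z$, then $z\notin\mathcal Z$ a posteriori.*

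*Proof.* Expand $\prod_nP_0(y^{(n)})$ as a sum over labelings in $[k]^N$. A labeling induces a partition $z$ with at most $k$ blocks, and each partition arises from at most $k^k$ labelings. The product of the mixture weights is at most $\prod_B(|B|/N)^{|B|}\le e^{\ell k}\pi(z)$. By (4), the product of the likelihoods is at most $e^{Ckp\log N}M_z(Y)$.

By Markov's inequality, $\prod_n(P_*/P_0)(y^{(n)})\le N(\int P_*^2/P_0)^N$ with high probability. Hence, with high probability,

$$
\sum_z\pi(z)M_z(Y)\ge e^{-R}P_*^{\otimes N}(Y).
$$

The expectation of $\Pi(\mathcal Z\mid Y)$ over the intersection of this event with $\mathcal E$ is at most $e^R\sum_{z\in\mathcal Z}\pi(z)M_z(\mathcal E)\le e^{-R}$, which tends to zero. ∎

## C Exact Order of the Number of Clusters

### C.1 Proof of Theorem 1

Assumption 2 is in force throughout this section. The first lemma supplies the mixture needed in Lemma 3.

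**Lemma 4.** *There is a mixture $P_0$ of at most $CK_0$ laws $P_{\theta(v)}$, $v\in U$, with $N\log\int P_*^2/P_0\le CK_0p\log N$.*

Small blocks are cheaper than the others by up to a factor $\log N$, so they need a separate argument.

**Lemma 5.** *Under Assumption 1(ii), a posteriori there are at most $m^{r+1}$ small blocks. Under condition (b) of Theorem 2, the same holds with the bound $m^{r+1}+CN(\log N)/p$.*

In each of the next three lemmas, $\mathcal E$ is an event defined in terms of $Y$ that has high probability under (1).

**Lemma 6.** *There is an $\mathcal E$ such that $M_z(\mathcal E)\le e^{-cjp\log N}$ whenever $z$ has $j$ blocks that are not small.*

**Lemma 7.** *There is $c_1>0$ with the following property. For $1\le k\le\min(K_*,c_1p^{r/2})$, there is an $\mathcal E$ such that $M_z(\mathcal E)\le\exp(-cNpk^{-2/r})$ whenever $K(z)\le k$.*

**Lemma 8.** *If $\tau\le1$, there is an $\mathcal E$ such that $M_z(\mathcal E)\le\exp(-cN\tau^{1/3})$ whenever $K(z)\le cK_0$.*

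*Proof of Theorem 1.* By Lemma 4 and Assumption 1(i), Lemma 3 applies with

$$
R\le CK_0p\log N\le CN\tau .
$$

Lemma 6 then shows that a posteriori at most $CK_0$ blocks are not small. Lemma 5 bounds the number of remaining blocks by $o(K_0)$. This proves the upper bound.

For the lower bound, choose a constant $\tau_0\in(0,1)$ such that the exponent $cN\tau^{1/3}$ of Lemma 8 exceeds $2R$ whenever $\tau\le\tau_0$. Lemma 3 gives the result in that range.

If $\tau>\tau_0$, apply Lemma 7 with $k=\lfloor\eta K_*\rfloor$. This is allowed for a small constant $\eta$, since $K_*=(p/\tau)^{r/2}$. The exponent is at least $cN\tau\eta^{-2/r}$, which exceeds $2R$ if $\eta$ is small enough. Hence $K>\eta K_*\ge\eta K_0$ a posteriori. ∎

### C.2 Proofs of Auxiliary Lemmas for Theorem 1

*Proof of Lemma 4.* Suppose first that $\tau\ge1$. Divide $U$ into $\lceil1/\delta\rceil^r$ congruent cubes and move the mass of each cube to its center. By (3) and joint convexity of $x^2/y$, we have $\int P_*^2/P_0\le e^{C\tau}$. This suffices because $N\tau=K_*p\log N$.

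Suppose now that $\tau<1$. Divide $U$ into at most $C(p/L)^{r/2}$ cubes of side at most $\sqrt{L/p}=o(1)$. Consider a cube $E$ of positive mass, with center $v$. For $u\in E$ and complex $s$ with $|s|\le2$, put $t=\theta(v+s(u-v))$. Then $\operatorname{Re}t_i\in[b/2,1-b/2]$ and $|\operatorname{Im}t_i|\le C\sqrt{L/p}$. Therefore

$$
\int|P_t|=\prod_i(|t_i|+|1-t_i|)\le e^{C\|\operatorname{Im}t\|^2}\le e^{CL}.
$$

Apply Cauchy's formula in $s$ for each $y$ and sum over $y$. It follows that the Taylor polynomial of $u\mapsto P_{\theta(u)}$ at $v$, of total degree $j$, has $L^1$ error at most $e^{CL}2^{-j}$ on $E$.

By Carathéodory's theorem, some probability measure on the closed cube with at most $\binom{j+r}r$ atoms has the same moments up to degree $j$ as the conditional law of $u$ given $E$. Let $P_E$ and $P_E'$ be the mixtures over the conditional law and over this discrete measure. Then $\int|P_E-P_E'|\le2e^{CL}2^{-j}$.

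Joint convexity of $x^3/y^2$ and (3) give $\int P_E^3/(P_E')^2\le e^{CL}$. By Cauchy–Schwarz,

$$
\int\frac{(P_E-P_E')^2}{P_E'}\le\Big(\int|P_E-P_E'|\Big)^{1/2}\Big(\int\frac{|P_E-P_E'|^3}{(P_E')^2}\Big)^{1/2}\le e^{CL}2^{-j/2}.
$$

Take $j=\lceil C'L\rceil$ with $C'$ so large that the right side is at most $\tau^{1+r/2}$. Let $P_0$ mix the laws $P_E'$ according to the masses of the cubes. It has at most $C(p/L)^{r/2}L^r=CK_0$ components. By convexity,

$$
N\log\int P_*^2/P_0\le N\tau^{1+r/2}=p^{1+r/2}\log N\le K_0p\log N .\qquad∎
$$

*Proof of Lemma 5.* Condition on the latent coordinates and any covariates. Divide $U$ into $m^r$ congruent cubes, and let $v^{(n)}$ be the center of the cube containing $u^{(n)}$. With high probability, both of the following hold:

$$
\Lambda(B)\le-cp\ \text{ for every small }B,\qquad
\log\frac{P_{\theta^{(n)}}}{P_{\theta(v^{(n)})}}(y^{(n)})\le\frac{Cp}{m^2}+2\log N\ \text{ for every }n. \tag{6}
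$$

For the first, Lemma 2 gives $\mathbb E e^{\Lambda(B)/2}\le2^{-cp}$, and there are at most $N^m=e^{o(p)}$ small blocks. The second follows from (3), Markov's inequality and a union bound.

Suppose $z$ has $j\ge m^{r+1}$ small blocks. Their union $S$ has at most $mj$ elements. Form $z'$ by keeping all other blocks and dividing $S$ according to the cubes. Apply the lower bound in (4) to each new block, with $t$ the value of $\theta$ at the center of its cube. Together with (6), this gives

$$
\Lambda(z')-\Lambda(z)\ge cpj-mj\Big(\frac{Cp}{m^2}+2\log N\Big)-Cm^rp\log N=\{c-o(1)\}pj .
$$

Under Assumption 1(ii), $\log\{\pi(z')/\pi(z)\}\ge-C_0pm^r-C_0mj\log N=-o(pj)$. Under condition (b), this log ratio is at least $-C_0N\log N$, which is at least $-cpj/4$ when $j\ge CN(\log N)/p$. In either case,

$$
\Pi(z\mid Y)\le e^{-cpj/2}\,\Pi(z'\mid Y).
$$

The partition $z$ is determined by $z'$ and the list of its $j$ small blocks. There are at most $N^{mj}=e^{o(pj)}$ such lists. So the posterior probability of exactly $j$ small blocks is at most $e^{-cpj/3}$. Summing over $j$ completes the proof. ∎

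*Proof of Lemma 6.* Let $\Gamma$ be the grid of mesh $1/p$ in $U$. For $\mathbf v\in U^m$, write $P_{\mathbf v}=\bigotimes_{n\le m}P_{\theta(v_n)}$. Let $A$ be the set of $m$-tuples of samples at which $P_{\mathbf v}\ge M_m$ for some $\mathbf v\in\Gamma^m$. This set is invariant under permutations of the samples. By Lemma 2,

$$
M_m(A)\le(p+1)^{rm}(1+m)^{-cp}\le e^{-c'p\log N}.
$$

For $\mathbf u\in U^m$, let $\mathbf v\in\Gamma^m$ be nearest to it. Cauchy–Schwarz, (3) and Lemma 2 give

$$
P_{\mathbf u}(A^c)\le\Big\{P_{\mathbf v}(P_{\mathbf v}<M_m)\int P_{\mathbf u}^2/P_{\mathbf v}\Big\}^{1/2}\le C(1+m)^{-cp/2}.
$$

Let $\mathcal E$ be the event that every $m$ distinct samples form a tuple in $A$. A union bound over at most $N^m$ choices shows that $\mathcal E$ has high probability.

Choose $m$ samples from each block of $z$ that is not small. Under $M_z$, these $j$ tuples are independent with law $M_m$. Hence $M_z(\mathcal E)\le M_m(A)^j$. ∎

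*Proof of Lemma 7.* Fix an interior point $u_0$ with $f(u_0)>0$, and let $J$ be the $p\times r$ Jacobian of $\theta$ there. Assumption 2(ii) gives $J^\top J\succeq bpI$. So the linear statistic $X(y)=(J^\top J)^{-1}J^\top y$ has coefficients of order at most $1/p$.

The map $\psi(u)=X(\theta(u))$ has derivative $I$ at $u_0$ and bounded second derivatives. There is therefore a fixed cube $U_0\subset U$, of side $s_0$, on which

$$
f\ge f_0>0,\qquad \|\psi(u)-\psi(v)\|\ge\|u-v\|/2 .
$$

Divide $U_0$ into $j^r$ subcubes of side $h=s_0/j$, where $j=\lceil12k^{1/r}\rceil$. Since $Nh^r/\log N\to\infty$, with high probability each subcube contains at least $Nf_0h^r/2$ latent coordinates. For any $v\in\mathbb R^r$, the set $\{u\in U_0:\|\psi(u)-v\|\le h\}$ has diameter at most $4h$, so it meets at most $6^r$ subcubes. Any $k$ such sets miss at least half of the subcubes. Thus, for $x=cNk^{-2/r}$,

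$$
\sum_n\operatorname{dist}\{\psi(u^{(n)}),\mathcal C\}^2\ge4x\quad\text{for every }\mathcal C\subset\mathbb R^r\text{ with }|\mathcal C|\le k .
$$

Under any product law, $\mathbb E\exp\{cp\|X-\mathbb EX\|^2\}\le2$. Hence, for independent samples from arbitrary product laws,

$$
\Pr\Big\{\sum_n\|X(y^{(n)})-\mathbb EX(y^{(n)})\|^2\ge x\Big\}\le2^Ne^{-cpx}\le e^{-cpx/2}. \tag{7}
$$

The last inequality holds when $c_1$ is small.

Let $\mathcal E$ be the event that $\sum_n\operatorname{dist}\{X(y^{(n)}),\mathcal C\}^2\ge x$ for every $\mathcal C$ with $|\mathcal C|\le k$. Applying (7) given the latent coordinates, together with Minkowski's inequality, shows that $\mathcal E$ has high probability. Under $M_z$, given the block parameters, the means $\mathbb EX(y^{(n)})$ take at most $k$ values. So (7) also bounds $M_z(\mathcal E)$. ∎

*Proof of Lemma 8.* We construct a matrix statistic whose mean has rank at most $K$ under the fitted model, but is far from low rank under the truth.

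*Step 1: splitting the responses.* Assign each response independently and uniformly to one of four groups. The functions

$$
(u,v,e)\mapsto\Big\{\int_0^1e^\top\nabla\theta_i(v+t(u-v))\,dt\Big\}^2,\qquad u,v\in U,\ \|e\|=1,
$$

are uniformly bounded and Lipschitz. Apply Hoeffding's inequality on a fixed finite net. For large $p$, some assignment makes the sum over each group lie within $bp/8$ of a quarter of the total, uniformly in $(u,v,e)$. Fix such an assignment. Taking $e=(u-v)/\|u-v\|$ shows that each group satisfies Assumption 2(ii) with $b/8$ in place of $b$.

*Step 2: Fourier features.* Let $y\sim P_{\theta(u)}$. Using the first group, let $\hat v$ minimize $\sum_i\{y_i-\theta_i(v)\}^2$ over a grid in $U$ of mesh $1/\lceil\sqrt p\rceil$. Compare a grid point $v$ with $\|v-u\|>p^{-2/5}$ to the grid point nearest to $u$. The difference of their criteria has mean at least $cp\|v-u\|^2$. It is affine in $y$, with squared coefficients summing to at most $Cp\|v-u\|^2$. By Hoeffding's inequality and a union bound, $\|\hat v-u\|\le p^{-2/5}$ except with probability $O(1/p)$, uniformly in $u$.

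Now restrict $y$ and $\theta$ to the second group. Let $J$ be the Jacobian at $\hat v$, and set

$$
H=(J^\top J)^{-1}J^\top,\qquad \hat u=\hat v+H\{y-\theta(\hat v)\},\qquad \hat\Sigma=H\operatorname{diag}\big[\theta_i(\hat v)\{1-\theta_i(\hat v)\}\big]H^\top .
$$

The entries of $H$ are $O(1/p)$, so $\hat\Sigma\preceq\sigma^2I/p$ for a constant $\sigma$. Given $\hat v$ with $\|\hat v-u\|\le p^{-2/5}$, the estimator $\hat u$ has mean $u+O(p^{-4/5})$ and covariance $\hat\Sigma+O(p^{-7/5})$.

Take $U_0,s_0,f_0$ from the preceding proof, and let $\gamma=\min\{\nu/8,1/(2r+4)\}$. Define

$$
\Xi=\{\xi\in(2\pi/s_0)\mathbb Z^r:\sigma^2\|\xi\|^2\le\gamma pL\},\qquad d=|\Xi|\asymp K_0,
$$

$$
F_\xi(y)=d^{-1/2}\exp\Big\{\mathrm i\,\xi^\top\hat u+\tfrac12\xi^\top\hat\Sigma\xi-\frac{\sigma^2\|\xi\|^2}{2p}\Big\},\qquad\xi\in\Xi .
$$

The vector $F(y)\in\mathbb C^d$ has norm at most one for every $y$.

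Given $\hat v$, the second-order expansion of the log characteristic function of $\hat u$ has remainder $O(\|\xi\|^3/p^2)$. Since $\|\xi\|\le C\sqrt{p\log p}$, we obtain, uniformly in $u$ and $\xi$,

$$
\sqrt d\;\mathbb E(F_\xi\mid u)=\exp\Big\{\mathrm i\,\xi^\top u-\frac{\sigma^2\|\xi\|^2}{2p}\Big\}+O(p^{-1/4}). \tag{8}
$$

Construct $F'$ in the same way from the third and fourth groups, with the same $\sigma$. The vectors $F$ and $F'$ are independent under every product law.

*Step 3: a rank test.* Let $W=N^{-1}\sum_nF(y^{(n)})F'(y^{(n)})^*$, and write $\|\cdot\|_{\mathrm{nuc}}$ for the nuclear norm. For any independent samples,

$$
\mathbb E\|W-\mathbb EW\|_{\mathrm{nuc}}\le\sqrt d\;\mathbb E\|W-\mathbb EW\|_F\le\sqrt{d/N}.
$$

Changing one sample changes $W$ by at most $2/N$ in nuclear norm. McDiarmid's inequality gives

$$
\Pr\big(\|W-\mathbb EW\|_{\mathrm{nuc}}\ge\sqrt{d/N}+t\big)\le e^{-Nt^2/2}. \tag{9}
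$$

By (8), the true mean of $W$ is within $O(p^{-1/4})$ in nuclear norm of $d^{-1}SAS$, where

$$
S=\operatorname{diag}\big(e^{-\sigma^2\|\xi\|^2/(2p)}\big),\qquad A_{\xi\xi'}=\int_Ue^{\mathrm i(\xi-\xi')^\top u}f(u)\,du .
$$

The exponentials are orthogonal on $U_0$, so $A\succeq f_0s_0^rI$. Put $\Delta=f_0s_0^re^{-\gamma L}/8$. Every eigenvalue of $d^{-1}SAS$ is at least $8\Delta/d$. Its nuclear distance from the matrices of rank at most $d/2$ is therefore at least $4\Delta$. Moreover $\Delta\ge cN^{-\gamma}$, so both $p^{-1/4}$ and $\sqrt{d/N}\le CN^{-1/(r+2)}$ are $o(\Delta)$.

Let $\mathcal E$ be the event that $W$ has nuclear distance at least $2\Delta$ from every matrix of rank at most $d/2$. By (9) with $t=\Delta$, it has high probability. Under $M_z$, given the block parameters, each block contributes a matrix of rank at most one to $\mathbb EW$. If $K(z)\le d/2$, then (9) gives $M_z(\mathcal E)\le e^{-N\Delta^2/2}$. Finally, $\Delta^2\ge c\tau^{1/3}$ because $2\gamma\le1/3$. ∎

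## D The Limit Law

### D.1 Proof of Theorem 2

The matrices $G_N$ are uniformly bounded, Lipschitz and positive definite. By the Arzelà–Ascoli theorem, it suffices to prove the result along subsequences on which $G_N\to G$ uniformly. Let $\lambda_*$ be the corresponding limit of $\lambda_N$, and put $\kappa=\int_U\lambda_*$.

Let $\mathcal Z_0$ be the set of partitions with at most $K_*$ small blocks, and write $s(z)=1+\Phi(z)/T$. Every block that is not small contributes at least $c\log N$ to $\Phi$. Hence

$$
K(z)\le CK_*s(z)\qquad(z\in\mathcal Z_0). \tag{10}
$$

A union bound over all partitions would cost $N\log N$, which is too much when $\tau$ grows slowly. The next lemma reduces the cost by counting partitions according to their distortion.

**Lemma 9.** *Under condition (a) or (b), there is a deterministic sequence $x_N=o(pT)$ such that, with high probability,*

$$
\sum_{z\in\mathcal Z_0}e^{-x_Ns(z)}\le Ne^{-N},\qquad \pi(z)\le K_*^{-N}e^{x_Ns(z)}\ \text{ for all }z\in\mathcal Z_0 .
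$$

The second lemma describes the near-minimizers of $\Phi$.

**Lemma 10.** *(i) For every $\eta>0$, there is a partition $z^\circ$, depending only on the latent coordinates, such that $K(z^\circ)\le CK_*$ and, with high probability, $\Phi(z^\circ)\le(\kappa/2+\eta)T$.*

*(ii) For every continuous $\varphi$ and $\zeta>0$, there is $\eta\in(0,1)$ such that the following holds with high probability. Every partition with at most $\eta K_*$ small blocks and $\Phi(z)\le(\kappa/2+2\eta)T$ satisfies*

$$
\Big|K_*^{-1}\sum_{B\in z}\varphi(\bar u_B)-\int_U\varphi\lambda_*\Big|\le\zeta/2 .
$$

*Proof of Theorem 2.* Take $\eta$ from Lemma 10(ii) and $z^\circ$ from Lemma 10(i). Under condition (b), $N(\log N)/p=o(K_*)$. So in both cases Lemma 5 shows that a posteriori there are at most $\eta K_*$ small blocks.

Apply (5) to each $z\in\mathcal Z_0$ with $x=x_Ns(z)$. By Lemma 9 and (10), with high probability and uniformly over $\mathcal Z_0$,

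$$
\log\pi(z)+\Lambda(z)\le-N\log K_*-p\Phi(z)+o(pT)s(z).
$$

We next bound the weight of $z^\circ$ from below. Under (a),

$$
\log\pi(z^\circ)\ge-CpK_*-N\log(CK_*)=-N\log K_*-o(pT),
$$

because $N=pT/\tau$. Under (b), the same final bound holds because $N\log N=o(pT)$. Applying (5) with $x=N$ gives, with high probability,

$$
\log\pi(z^\circ)+\Lambda(z^\circ)\ge-N\log K_*-p\Phi(z^\circ)-o(pT).
$$

Suppose $z\in\mathcal Z_0$ and $\Phi(z)>(\kappa/2+2\eta)T$. Then $\Phi(z)-\Phi(z^\circ)\ge c_\eta Ts(z)$ for a constant $c_\eta>0$. For large $N$, the bounds above give

$$
\Pi(z\mid Y)\le e^{-c_\eta pTs(z)/2}\le e^{-x_Ns(z)}.
$$

By Lemma 9, these partitions have total posterior probability tending to zero. Lemma 10(ii) and the uniform convergence $\lambda_N\to\lambda_*$ complete the proof. ∎

### D.2 Proofs of Auxiliary Lemmas for Theorem 2

*Proof of Lemma 9.* Under (b), take $x_N=2N\log N$. There are at most $N^N$ partitions, and $K_*\le N$.

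Under (a), inequality (3) and Assumption 2(ii) give

$$
D(B)\ge\frac c{p|B|}\sum_{j,n\in B}\|\theta^{(n)}-\theta^{(j)}\|^2\ge c\min_{j\in B}\sum_{n\in B}\|u^{(n)}-u^{(j)}\|^2 .
$$

Since $f$ is bounded, $\mathbb Ee^{-D(B)/\delta^2}\le|B|(C\delta^r)^{|B|-1}$ for each fixed block. Distinct blocks are independent. Thus, for every fixed partition, the variable

$$
\Omega(z)=e^{-D(z)/\delta^2}N^{-2K(z)}(K_*/C)^N
$$

has expectation at most one.

Put $\rho(z)=K(z)^{-N}/N$, which sums to at most one. By Markov's inequality, with high probability,

$$
\sum_z\pi(z)\Omega(z)\le N,\qquad \sum_z\rho(z)\Omega(z)\le N .
$$

On $\mathcal Z_0$ we have $D(z)/\delta^2\le Ns(z)$, and (10) gives $K(z)\log N\le CNs(z)$. Therefore $\Omega(z)\ge K_*^Ne^{-CNs(z)}$. Using (10) again, $\rho(z)\Omega(z)\ge e^{-C'Ns(z)}$ for a constant $C'\ge C$. Both claims follow with $x_N=(C'+1)N$, which is $o(pT)$ because $\tau\to\infty$. ∎

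*Proof of Lemma 10.* We use Zador's theorem (Graf and Luschgy, 2000, Theorem 6.2) for uniform laws, after a linear change of variables. It states that, for a cube $E$ and a positive definite matrix $H$, as $k\to\infty$,

$$
\inf_{|\mathcal C|\le k}\int_E\min_{v\in\mathcal C}(u-v)^\top H(u-v)\,du=\{Q_r+o(1)\}(\det H)^{1/r}|E|^{1+2/r}k^{-2/r}. \tag{11}
$$

*Step 1: the limiting problem.* For $w\ge0$ and $\lambda>0$, define

$$
h(w,\lambda)=w\lambda^{-2/r}+\frac\lambda{r+2},\qquad \lambda[w]=\Big\{\frac{2(r+2)w}r\Big\}^{\frac r{r+2}} .
$$

Then $\inf_\lambda h(w,\lambda)=\lambda[w]/2$. Also $\lambda_*(u)=\lambda[w(u)]$ for $w(u)=\frac12Q_rf(u)\{\det G(u)\}^{1/r}$.

For $w>0$, we have $h(w,t\lambda[w])-\lambda[w]/2=\lambda[w]\chi(t)$, where $\chi$ is a fixed strictly convex function with minimum $\chi(1)=0$. Consequently, for each $\beta>0$ there is $C_\beta$ such that

$$
|\lambda-\lambda[w]|\le\beta\lambda[w]+C_\beta\{h(w,\lambda)-\lambda[w]/2\}. \tag{12}
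$$

This also holds for $w=0$ if $C_\beta\ge r+2$.

*Step 2: localization.* Fix $\omega\in(0,1/4)$. Constants $C$ below do not depend on $\omega$, and $N\to\infty$ with $\omega$ fixed. Divide $U$ into finitely many congruent cubes $E_j$ of diameter at most $\omega$. Let $f_j,G_j,w_j$ be the values of $f,G,w$ at their centers. Take the cubes so small that, on $E_j$,

$$
|f-f_j|\le\omega,\qquad(1-\omega)G_j\preceq G\preceq(1+\omega)G_j .
$$

Put $q_j(v)=v^\top G_jv/2$. For large $N$, $u\in E_j$ and $v\in U$ with $\|u-v\|\le\sqrt\delta$, Taylor expansion gives

$$
(1-2\omega)q_j(u-v)\le p^{-1}\mathrm{KL}(\theta(u),\theta(v))\le(1+2\omega)q_j(u-v). \tag{13}
$$

Each $E_j$ contains a regular grid $\Gamma_j$ of at most $\omega|E_j|K_*$ points such that

$$
\min_{v\in\Gamma_j}q_j(u-v)\le A:=C\omega^{-2/r}\delta^2\qquad(u\in E_j).
$$

Let $w_j^\pm=\max(w_j\pm C_1\omega,0)$ for a large constant $C_1$. Then $|\lambda[w_j^\pm]-\lambda_*|\le C\omega^{1/3}$ on $E_j$.

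*Step 3: proof of (i).* In each $E_j$, choose $\lceil\lambda[w_j^+]|E_j|K_*\rceil$ centers that are optimal for (11) with $H=G_j$. By convexity they can be taken inside $E_j$. Add the points of $\Gamma_j$. Assign each $u^{(n)}\in E_j$ to the $q_j$-nearest of these centers, and let $z^\circ$ be the resulting partition. It has at most $\{\sum_j|E_j|\lambda[w_j^+]+\omega+o(1)\}K_*$ blocks.

The mean $\bar\theta_B$ minimizes $\sum_{n\in B}\mathrm{KL}(\theta^{(n)},t)$ over $t$. By (13), $D(z^\circ)$ is therefore at most $1+2\omega$ times a sum of $N$ independent quadratic losses, each bounded by $A$. By (11) and Chebyshev's inequality,

$$
D(z^\circ)/T\le\sum_j|E_j|\,w_j^+\lambda[w_j^+]^{-2/r}+o_P(1).
$$

Concavity gives $\sum_B\log|B|\le K\log(N/K)$. This bound is increasing for $K\le N/e$, and $\log(N/K_*)\sim2(\log N)/(r+2)$. Hence

$$
\Phi(z^\circ)/T\le\sum_j|E_j|\,h(w_j^+,\lambda[w_j^+])+\omega+o_P(1)\le\kappa/2+C\omega^{1/3}+o_P(1).
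$$

Taking $\omega$ small proves (i).

*Step 4: latent centers of arbitrary blocks.* For a block $B$, let $v_B$ minimize $\mathrm{KL}(\theta(v),\bar\theta_B)$ over $U$. Write $v=v_B$ and $t=\bar\theta_B$. For every $u\in U$,

$$
\mathrm{KL}(\theta(u),t)=\mathrm{KL}(\theta(u),\theta(v))+\mathrm{KL}(\theta(v),t)+\langle\theta(u)-\theta(v),\operatorname{logit}\theta(v)-\operatorname{logit}t\rangle .
$$

Expand $\theta(u)$ about $v$ in the inner product. The linear term is nonnegative, because $v$ is a minimizer over a convex set. The remainder is at least $-C\sqrt p\,\|u-v\|^2\|\theta(v)-t\|$. Using $\mathrm{KL}(\theta(v),t)\ge c\|\theta(v)-t\|^2$ and completing the square, we get

$$
\mathrm{KL}(\theta(u),t)\ge\mathrm{KL}(\theta(u),\theta(v))-Cp\|u-v\|^4. \tag{14}
$$

Also, by minimality, (3) and Assumption 2(ii),

$$
\mathrm{KL}(\theta(u),t)\ge\tfrac12\{\mathrm{KL}(\theta(u),t)+\mathrm{KL}(\theta(v),t)\}\ge cp\|u-v\|^2. \tag{15}
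$$

Use (13) and (14) when $\|u-v\|\le\sqrt\delta$, and use (15) otherwise. For large $N$ and all $u\in E_j$, this yields

$$
p^{-1}\mathrm{KL}(\theta(u),\bar\theta_B)\ge(1-3\omega)\min\{A,q_j(u-v_B)\}. \tag{16}
$$

*Step 5: proof of (ii).* Let $z$ satisfy the hypotheses of (ii). By (10), $K(z)\le CK_*$. Call a block *large* if it has at least $p_*$ elements. The other blocks contain at most $CK_*p_*=CN/\log N$ samples in total. Let $K_{\rm mid}$ count the blocks that are neither small nor large.

Let $\mathcal C$ be the set of centers $v_B$ of large blocks, and define

$$
l_{\mathcal C}(u)=\min\Big\{A,\ \min_{v\in\mathcal C}q_j(u-v)\Big\},\qquad u\in E_j .
$$

By (16), $D(z)\ge(1-3\omega)\sum_nl_{\mathcal C}(u^{(n)})-o(T)$.

With high probability, this sum equals $N\int l_{\mathcal C}f+o(T)$ uniformly over all $\mathcal C\subset U$ with $|\mathcal C|\le CK_*$. To see this, round the centers to a grid of mesh $1/N$, which changes the loss by $O(1/N)=o(\delta^2)$. There are at most $e^{CT}$ rounded sets. For each of them, Hoeffding's inequality bounds the probability of a deviation $NA\sqrt\delta=o(T)$ by $2e^{-2N\delta}$. Since $T=o(N\delta)$, a union bound applies.

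Let $k_j$ count the large blocks with $v_B\in E_j$, and put $\lambda_j=k_j/(|E_j|K_*)+\omega$. Consider the cube concentric with $E_j$ of volume $(1-\omega)|E_j|$. For large $N$, centers outside $E_j$ do not affect $l_{\mathcal C}$ on this cube, because $A\to0$. On it, $l_{\mathcal C}$ is thus at least the untruncated loss for the set $(\mathcal C\cap E_j)\cup\Gamma_j$, which has at most $\lambda_j|E_j|K_*$ points. Since $\lambda_j\ge\omega$, (11) applies uniformly and gives

$$
D(z)/T\ge\sum_j|E_j|\,w_j^-\lambda_j^{-2/r}-o(1).
$$

For each large block, $\frac12\log|B|\ge\{1/(r+2)-o(1)\}\log N$. For each block counted by $K_{\rm mid}$, $\frac12\log|B|\ge c\log N$. Combining these bounds with $\Phi(z)\le(\kappa/2+2\eta)T$, we obtain

$$
\sum_j|E_j|\Big\{h(w_j^-,\lambda_j)-\frac{\lambda[w_j^-]}2\Big\}+c\,\frac{K_{\rm mid}}{K_*}\le2\eta+C\omega^{1/3}+o(1).
$$

By (12), after enlarging $C_\beta$,

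$$
\sum_j\Big|\frac{k_j}{K_*}-\int_{E_j}\lambda_*\Big|+\frac{K_{\rm mid}}{K_*}\le C\beta+C_\beta(\eta+\omega^{1/3})+o(1). \tag{17}
$$

Finally, (15) and Jensen's inequality give

$$
\sum_{B\text{ large}}\|\bar u_B-v_B\|^2\le CD(z)/p_*=o(K_*).
$$

Since $\varphi$ is uniformly continuous, we may replace $\bar u_B$ by $v_B$ in the large blocks at a cost $o(1)$. The small blocks contribute at most $\eta\sup|\varphi|$. Choose $\beta$ small, and then $\omega$ and $\eta$ small. The claim follows from (17). ∎

## E Proofs of the Propositions and Examples of Priors

*Proof of Proposition 1.* Lemma 3 applies with $P_0=P_*$ and $R\le Cp\log N$. Let $A$ be the set of $y$ such that $P_t(y)\ge M_1(y)$ for some true component $t$. By Lemma 2, $M_1(A)\le e^{-cp}$ and $P_*(A^c)\le e^{-cp}$ for large $p$. The event $\mathcal E$ that all samples lie in $A$ therefore has high probability. Choosing one sample per block gives $M_z(\mathcal E)\le e^{-cpK(z)}$. Lemma 3 now excludes $K>C\log N$. ∎

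*Proof of Proposition 2.* Let $\alpha$ be the concentration. Here $D=0$ for all blocks and $\Lambda=0$ for singletons. Relative to the partition into singletons, the posterior weight of $z$ is the product, over its blocks of size at least two, of

$$
w(B)=\alpha^{1-|B|}(|B|-1)!\,e^{\Lambda(B)} .
$$

In both parts $N=O(p)$. Apply (5) with $x=N$ to each of the at most $2^N$ possible blocks. With high probability, uniformly in $B$,

$$
\log w(B)=(|B|-p/2)\log|B|+O(p). \tag{18}
$$

Let $\mathcal B$ consist of all blocks of size at least two in part (i), and of the blocks with $2\le|B|\le p/4$ in part (ii). For these blocks, $|B|-p/2\le-cp$. By (18), $w(B)\le e^{-N}$ once $|B|$ exceeds a large constant. For the remaining sizes, Lemma 2 and a union bound give $w(B)\le e^{-cp}$ with high probability. Hence $\sum_{B\in\mathcal B}w(B)=o(1)$. All families of disjoint blocks from $\mathcal B$, including the empty family, then have total weight at most $\exp\{\sum_{B\in\mathcal B}w(B)\}=1+o(1)$. This proves (i).

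In part (ii), a partition has $j=O(1)$ blocks of size above $p/4$, and there are $e^{O(N)}$ ways to choose them. If they contain $n$ samples in total, (18) gives them weight $\exp\{(n-jp/2)\log N+O(N)\}$. The partition with one block has weight $\exp\{(N-p/2)\log N+O(N)\}$. Comparing the two shows that a posteriori $j=1$ and $N-n\le CN/\log N$. ∎

*Proof of Proposition 3.* Fix an integer $j$, and discretize $f$ on $j^r$ congruent cubes as in the first part of the proof of Lemma 4. Lemma 3 applies with $R\le CNp/j^2+o(Np)$. For $j$ large, the exponent $cNpk^{-2/r}$ of Lemma 7 eventually exceeds $2R$. ∎

*Verification of Assumption 1.* The priors listed in Section 2 have the form $\pi(z)=V(K)\prod_BW(|B|)$. Write $(x)_n$ for a rising factorial. For a Pitman–Yor process with concentration $\alpha$ and discount $\sigma$, including the Dirichlet case $\sigma=0$,

$$
V(K)=\frac{\prod_{j=1}^{K-1}(\alpha+j\sigma)}{(\alpha+1)_{N-1}},\qquad W(n)=(1-\sigma)_{n-1}.
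$$

For a mixture of finite mixtures with shifted Poisson probabilities $q(k)$ and Dirichlet parameter $\gamma$ (Miller and Harrison, 2018),

$$
V(K)=\sum_{k\ge K}\frac{q(k)\,k!}{(k-K)!\,(\gamma k)_N},\qquad W(n)=(\gamma)_n .
$$

In each case,

$$
V(1)\ge\frac{N^{-C}}{N!},\qquad e^{-Cp}\le\frac{V(K+1)}{V(K)}\le CN,\qquad N^{-C}n!\le W(n)\le(CN)^n .
$$

For the last family, the ratio bound follows by comparing term $k+1$ of $V(K+1)$ with term $k$ of $V(K)$. These bounds give Assumption 1(ii) directly. They give Assumption 1(i) because $\prod_B|B|!/N!\ge\prod_B(|B|/N)^{|B|}$. The same calculation shows that a Dirichlet process with $\alpha\le1$ satisfies (2) with $\ell=\log(1/\alpha)+C\log N$.

## F Generalization to Gaussian Mixtures

Let $P_t=\mathrm N(t,I_p)$ in both the fitted model and (1), and let $g$ be a bounded, continuous and positive density on $\mathbb R$. In Assumption 2(i), replace the range $[b,1-b]$ by $[-1/b,1/b]$. Drop Assumption 2(iii).

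**Theorem 3.** *In this setting, Theorems 1 and 2 hold with $G_N=p^{-1}\sum_i\nabla\theta_i\nabla\theta_i^\top$.*

*Proof.* In Sections B–D, make the same change of range, and replace logit by the identity and Bernoulli variances by one. The responses remain sub-Gaussian, so the concentration bounds are unchanged. The kernel otherwise enters in four places.

1. For (3), $\mathrm{KL}(s,t)=\|s-t\|^2/2$, and the integral equals $\exp\{j(j-1)\|s-t\|^2/2\}$.
2. In Lemma 1, $l(a)=l(\bar y)-n(a-\bar y)^2/2$, which gives (4) by the same argument.
3. Lemma 2 holds for all $n\ge1$ and all means in $[-1/b,1/b]$. The convolution of $g$ with $\mathrm N(0,1)$ differs from every $\mathrm N(t,1)$, so by compactness each factor is at most $1-c$ already for $n=1$. The bound $Cn^{-1/8}$ is unchanged.
4. In Lemma 4, $\int|P_t|=\exp(\|\operatorname{Im}t\|^2/2)$ for complex $t$. ∎

## G Related Literature

The connection between Dirichlet process mixtures and penalized $k$-means appears in the small-variance limit of Kulis and Jordan (2012) and in the analysis of the posterior mode by Rajkowski (2019). In our setting the effective penalty comes from integrating out the block parameters, the number of clusters diverges, and the results concern the whole posterior. Lemma 10 adapts the classical localization proof of Zador's theorem. Related results are known for Riemannian metrics (Gruber, 2004) and Bregman divergences (Liu and Belkin, 2016).

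Lemma 3 follows the prior mass and testing method of Ghosal et al. (2000). Lemma 4 uses moment matching as in Ghosal and van der Vaart (2001). Lemma 8 combines two earlier ideas. Kasahara and Shimotsu (2014) bound the number of mixture components by the rank of a two-way table. Ma et al. (2025) use trigonometric moment matrices to obtain lower bounds for approximation by finite Gaussian mixtures. The features in (8) make these ideas applicable to heterogeneous binary responses, and the nuclear norm gives a test strong enough to control the posterior.
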